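# Observed state count and minimax off-policy evaluation in finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the minimax risk of stationary off-policy evaluation depends on the number of states when no state is hidden. One observes a stationary trajectory of length $T$ from a Markov decision process with at most $n$ states and bounded rewards. Both policies are known, and their action ratio is at most $L=e^{\zeta}$. Both state kernels contract in total variation by the factor $\alpha=e^{-1/t_0}$, and the stationary density ratio is at most $C$. Put

$$\gamma=\min\Big\{1,\frac{2}{1+t_0\zeta}\Big\},\qquad \beta=\frac{2}{2+t_0\zeta}.$$

For fixed $C>1$ and $n\le T/\mathrm{polylog}\,T$, the minimax squared-error risk is, up to logarithmic factors,

$$T^{-1}+n^{2-\gamma}T^{-2}.$$

For $n\ge T\log^2T$ it has exact order $T^{-\beta}$, the rate previously established for partially observed models. The rate exponent therefore jumps from $\gamma$ to $\beta$ as $n$ passes through a polylogarithmic window around $T$. Root-$T$ estimation is possible up to $n=T^{1/(2-\gamma)}$, within logarithmic factors, and impossible beyond it. The results extend to growing $C$ and to $C=\infty$. The upper bound uses a particle estimator that pools weights at frequent states and follows the logged trajectory through rare ones. The lower bounds use a percolation argument that controls what repeated visits reveal.

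## 1 Introduction

Off-policy evaluation estimates the long-run reward of one policy from data logged under another. Two bodies of theory give different answers about its difficulty. In a Markov decision process (MDP), overlap of the two stationary laws and sufficiently accurate nuisance estimates give squared error $T^{-1}$ [Kallus and Uehara, 2022, Liao et al., 2022]. In a partially observed process (POMDP), the minimax rate is the slower $T^{-\beta}$ [Hu and Wager, 2023].

CausalSmith [2026] shows that the slow rate persists when stationary overlap is imposed on the latent state. That result is uniform over all finite observed and latent alphabets, and its hard instances have one observed state. It leaves open what is gained by observing the whole state, and hence when stationary overlap actually delivers root-$T$ estimation.

This paper answers that question for finite state spaces. For fixed $C>1$, the minimax risk has three regimes.

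| Number of states | Minimax squared error |
|---|---|
| $n\le T^{1/(2-\gamma)}/\mathrm{polylog}\,T$ | exact order $T^{-1}$ |
| from there to $T/\mathrm{polylog}\,T$ | $T^{-1}+n^{2-\gamma}T^{-2}$, up to logarithms |
| $n\ge T\log^2T$ | exact order $T^{-\beta}$ |

The table has three consequences.

1. **The slow rate needs no hidden state.** With $T\log^2T$ observed states, full observation and stationary overlap together improve the worst-case risk by at most a constant factor.
2. **Root-$T$ estimation extends well past $n=\sqrt T$.** This is the point at which a tabular remainder of order $n/T$ reaches $T^{-1/2}$. If $t_0\zeta<1$, root-$T$ estimation extends to $n=T/\mathrm{polylog}\,T$, even with no stationary overlap assumption.
3. **The exponent is discontinuous.** It is $\gamma$ just below $n=T$ and the strictly smaller $\beta$ just above.

**Assumption interpretation.** The model is the class of CausalSmith [2026] with a trivial latent coordinate and a bound on the number of observed states. There is no lower bound on state probabilities, no function class, and no assumed nuisance estimator. The behavior policy is known, as in a micro-randomized trial or a logged recommendation system.

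**Limitations.** The intermediate rate is matched only up to logarithmic factors. The order of the risk is not determined inside the polylogarithmic window around $n=T$. The lower bounds keep $C$ bounded away from one and are worst-case over policy pairs.

Section 2 reviews earlier work. Section 3 defines the model, the estimator and the hard instances. Section 4 states the results and Section 5 interprets them. All proofs are in the appendices.

## 2 Related work

The closest papers are Hu and Wager [2023] and CausalSmith [2026]. The first introduced partial-history importance weighting (PHIW) and the exponent $\beta$. The second introduced the signed-depth family, in which a hidden sign carries the signal without violating stationary overlap. The hard instances below are built on that family. The new difficulty is that depth and sign belong to the observed state, and states are revisited many times over the trajectory.

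The exponent $\gamma$ arises for MDPs without stationary overlap in Hu and Wager [2023, Section 3.2]. Mehrabi and Wager [2025] attain it with a truncated doubly robust estimator, up to a term given by the product of two nuisance errors. Lemma 2 is a version of their tail condition, derived from mixing. Theorem 1 attains $T^{-\gamma}$, up to logarithms, with no nuisance assumption when $n\le T/\mathrm{polylog}\,T$. It also shows that this is impossible when $n/T\to\infty$. The higher-order debiasing of Shi et al. [2021] likewise assumes rates for its nuisance estimates.

The tabular analyses of Xie et al. [2019] and Yin and Wang [2020] require the sample size to be large relative to the inverse of the smallest visitation probability. For independent data and an unknown propensity score, Zeng et al. [2024] show that the minimax risk is $T^{-1}+(n/T)^2$ up to logarithms. Sekhari et al. [2021], Foster et al. [2022] and Jia et al. [2024] hide latent structure inside very large observed spaces to prove sample-complexity lower bounds. That device is the origin of the random relabeling used here. Those papers do not give a rate in $(n,T)$.

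Several other ingredients have precedents.

- Averaging weights at equal states is marginalized importance sampling [Xie et al., 2019].
- Reassembling logged transitions into new paths appears in Fonteneau et al. [2013] and Mandel et al. [2016].
- Weight truncation is studied by Ionides [2008].
- Lemma 4 uses size-biasing along a lineage, as in Lyons et al. [1995].
- Lemma 10 uses the second-moment method for mixtures [Ingster and Suslina, 2003].

## 3 Setup and estimands

The state space $\mathcal X$ is finite and the actions are $\{0,1\}$. The data are $(X_t,A_t,Y_t)_{t=0}^{T-1}$. Fix $t_0,\zeta>0$ and put $\alpha=e^{-1/t_0}$ and $L=e^\zeta$. For a policy $\pi$, let $P_\pi$ be the induced state kernel and $d_\pi$ its stationary law.

**Assumption 1 (Markov kernel).** Given the past and $(X_t,A_t)$, the pair $(Y_t,X_{t+1})$ has law $K(\cdot\mid X_t,A_t)$. Rewards lie in $[-1,1]$.

**Assumption 2 (Behavior sampling).** $X_0\sim d_b$. Given the past and $X_t$, the action has law $b(\cdot\mid X_t)$.

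**Assumption 3 (Policy overlap).** The target policy satisfies $e\le Lb$. Write $\rho=e/b$, with $0/0=0$.

**Assumption 4 (Uniform contraction).** For $\pi\in\{b,e\}$ and all laws $\nu,\nu'$, we have $\|\nu P_\pi-\nu'P_\pi\|_{\rm TV}\le\alpha\|\nu-\nu'\|_{\rm TV}$.

**Assumption 5 (Stationary overlap).** $d_e\le Cd_b$. The value $C=\infty$ means no restriction.

**Definition 1 (Minimax risk).** Let $g(x)=\sum_a e(a\mid x)\mathbb E[Y\mid x,a]$ and $\theta=\sum_xd_e(x)g(x)$. Define

$$R_T(n,C)=\inf_{\widehat\theta}\ \sup\ \mathbb E(\widehat\theta-\theta)^2 .$$

The supremum is over models with $|\mathcal X|\le n$ that satisfy Assumptions 1 to 5. Estimators may use $\mathcal X$, $b$, $e$ and $(t_0,\zeta,n,C)$.

**Definition 2 (Rate surface).** Put $\delta=1/(t_0\zeta)$ and $\eta=\min\{\delta,1\}$. Thus $L^\delta=1/\alpha$ and $\gamma=2\eta/(1+\eta)$. Define

$$\mathfrak r_T(n,C)=\min\Big\{T^{-\gamma},\ \frac{C^{1-\eta}}{T}+\frac{C^2n^{2-\gamma}}{T^2}\Big\},\qquad \mathfrak r_T(n,\infty)=T^{-\gamma}.$$

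The estimator uses the first half of the trajectory to identify frequent states. It cuts the second half into excursions, which it then reassembles.

**Definition 3 (Pooled estimator $\widehat\theta_\tau$).** Put

$$\ell=\log T,\quad k=\lceil24t_0(1+t_0\zeta)\ell\rceil,\quad r=\lceil5/\eta\rceil,\quad T_1=\lfloor T/2\rfloor .$$

Let $N(x)$ count the visits to $x$ before time $T_1$, and let $F=\{x:N(x)\ge\ell^4\}$. For $x\in F$ and $0\le t\le k$, set

$$m_t(x)=\Big\lfloor\frac{N(x)}{8r(k-t+1)^2}\Big\rfloor,\qquad \mu_0(x)=\frac{m_0(x)}{\sum_{x'\in F}m_0(x')}.$$

An *excursion from* $x\in F$ runs from a visit to $x$ at a time $\ge T_1$ until the next visit to $F$. The excursions from each state are taken in chronological order, and none is used twice.

One *replicate* performs the following steps for $t=0,\dots,k$.

1. **Pool.** At each $x\in F$, retire the particles that have just arrived and launch $m_t(x)$ new ones, each assigned an unused excursion from $x$. Divide the arrived weight equally among them. At $t=0$ the arrived weight is $\mu_0(x)$. Particles outside $F$ keep their weights. Call the resulting weights $\bar W_{t,i}$.
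2. **Cap.** Set $W_{t,i}=\min\{\bar W_{t,i},\tau\}$.
3. **Move.** Each particle takes the next step of its excursion, with action ratio $\rho_{t,i}$ and reward $Y_{t,i}$. Its weight becomes $W_{t,i}\rho_{t,i}$.

The replicate returns $\mathsf N/\mathsf D$, or $0$ if $\mathsf D=0$, where

$$\mathsf N=\sum_iW_{k,i}\rho_{k,i}Y_{k,i},\qquad \mathsf D=\sum_iW_{k,i}\rho_{k,i}.$$

The estimator $\widehat\theta_\tau$ is the median of $2r-1$ replicates. It is set to $0$ if $F$ is empty, some $m_t(x)$ vanishes, or the completed excursions run out.

The hard instances attach a random tag to each signed-depth state.

**Definition 4 (Tagged ladders).** Let $b(1\mid x)=1/L$ and $e(1\mid x)=1$ at every state. Fix $v\in\{\pm1\}$, $\varepsilon\in(0,1]$, an integer $Q\ge1$, and positive integers $q_0,\dots,q_Q$. A ladder state $(j,i,u)$ has depth $0\le j\le Q$, tag $i\in\{1,\dots,q_j\}$, and sign $u\in\{\pm1\}$.

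To *enter* the ladder is to move to depth $0$, with a uniform tag and an independent sign of mean $\varepsilon$. From depth $j<Q$, the chain advances to depth $j+1$ with probability $\alpha$ and otherwise *resets*. On advancing it draws a new uniform tag. It keeps its sign under action $1$ and draws a fair sign under action $0$. From depth $Q$ it always resets. The reward is $vu$ at depth $Q$ and an independent fair sign at all other states.

- In the *hidden-reset model*, to reset is to enter the ladder.
- The *visible-reset model* has extra states $o_0,\dots,o_h$, and to reset is to move to $o_0$. From $o_i$ with $i<h$, action $1$ leads to $o_{i+1}$ with probability $\alpha$. From $o_h$, either action enters the ladder with probability $\alpha p$, where $p\in(0,1]$. In all other cases the chain resets.

Both models are fully observed. Their state names will be permuted at random.

## 4 Main results

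**Theorem 1 (State-count frontier).** *Fix $t_0,\zeta>0$ and $C_0>1$. There are positive constants $c,\kappa,T_\star$, depending only on these, such that the following hold for all $T\ge T_\star$ and $C\in[C_0,\infty]$.*

*(i) If $\kappa\log T\le n\le T/(\log T)^\kappa$, then*

$$c\,\mathfrak r_T(n,C)\le R_T(n,C)\le(\log T)^\kappa\,\mathfrak r_T(n,C).$$

*The estimator $\widehat\theta_\tau$ with $\tau=\mathfrak r_T(n,C)^{1/2}$ attains the upper bound. The lower bound holds for every $n\ge\kappa\log T$.*

*(ii) If $n\ge\kappa T$, then*

$$c\,T^{-\beta-\kappa\sqrt{T/n}}\le R_T(n,C)\le\kappa\,T^{-\beta}.$$

*In particular, $R_T(n,C)\asymp T^{-\beta}$ for $n\ge T\log^2T$.*

In the parametric region the logarithmic loss disappears, and the cap depends on neither $n$ nor $C$.

**Theorem 2 (Root-$T$ boundary).** *Fix $t_0,\zeta>0$ and $C\in(1,\infty)$. Put*

$$n_\star=T^{1/(2-\gamma)}=\min\big\{T,\ T^{(1+t_0\zeta)/(2t_0\zeta)}\big\}.$$

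*There is a constant $\kappa$ such that, for large $T$ and uniformly over $1\le n\le n_\star/(\log T)^\kappa$,*

$$R_T(n,C)\asymp T^{-1}.$$

*The estimator $\widehat\theta_\tau$ with $\tau=T^{-1/2}$ attains this order. If $n/n_\star\to\infty$, then $T\,R_T(n,C)\to\infty$. When $t_0\zeta<1$, both conclusions also hold for $C=\infty$.*

**Corollary 3 (Discontinuous exponent).** *Fix $t_0,\zeta>0$ and $C\in(1,\infty)$, and let $n=\lceil T^s\rceil$. Then*

$$\lim_{T\to\infty}\frac{-\log R_T(n,C)}{\log T}=\begin{cases}\min\{1,\ 2-(2-\gamma)s\},&0<s<1,\\ \beta,&s>1.\end{cases}$$

*The left limit at $s=1$ is $\gamma$, which is strictly larger than $\beta$.*

For example, let $t_0\zeta=3$. The exponent equals $1$ up to $s=2/3$, falls linearly to $1/2$ as $s\uparrow1$, and then drops to $2/5$.

## 5 Discussion and limitations

**Why the exponent jumps.** When $n\ll T$, rarely visited states have total mass about $n/T$. Contraction forces the chain to leave them with probability about $1-\alpha$ per step, and each exit is visible. They behave like a regenerative subproblem with $n$ observations and weight $n/T$, which contributes risk $(n/T)^2n^{-\gamma}$. When $n\gg T$, every state can be rare, so resets become invisible. The information about a signal at depth $Q$ then falls from $T\alpha^QL^{-Q}$ to $T\alpha^{2Q}L^{-Q}$.

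**The role of overlap.** Suppose $t_0\zeta>1$ and $n$ is in the range of Theorem 1(i). Up to logarithms, stationary overlap improves on $T^{-\gamma}$ exactly when $C\ll(T/n)^{1-\gamma/2}$. Its benefit is thus exhausted just before the benefit of observing the state disappears.

**The role of the behavior policy.** Independent data form a subclass of the model. For $L>2$ and $n\le T$, Theorem 2 of Zeng et al. [2024] therefore gives worst-case risk at least of order $(n/(T\log T))^2$ for any estimator that is not given $b$. This covers tabular model-based and fitted-$Q$ estimators. Such estimators are polynomially suboptimal for fixed $C$ and $n=T^s$ with $1/2<s<1$.

**Limitations.** The exact logarithmic factor in Theorem 1(i) and the exponent at $n\asymp T$ remain open. The location and size of the jump are proved under one-step contraction, and weaker mixing is not treated. The estimator uses $t_0$ and $\zeta$, and in Theorem 1(i) also $n$ and $C$. No limit distribution or efficiency is claimed. The proofs have not been machine-checked.

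# Appendices

## A Proofs and auxiliary constructions

Throughout, $T$ is large. The letter $c$ denotes positive constants that may change between occurrences. They depend only on $(t_0,\zeta)$, and in the lower bounds also on $C_0$.

Lemmas 1 to 6 concern the estimator. They assume $n\le T/\ell^\kappa$ for a large constant $\kappa$, and $T^{-1/2}\le\tau\le T^{-\eta/2}$.

**Lemma 1 (Visit counts).** *Call the first half regular if $|N(x)-T_1d_b(x)|\le T_1d_b(x)/4+\ell^3$ for every $x$. For a regular first half,*

$$d_b(F^c)\le\frac{5n\ell^4}{T},\qquad\mu_0\le11d_b,\qquad m_t(x)\ge\max\Big\{\ell,\ \frac{c\,Td_b(x)}{(k-t+1)^2}\Big\}\quad(x\in F).$$

*With probability at least $1-1/T$, the first half is regular and the excursions do not run out.*

*Proof.* 1. Split each half into residue classes modulo $\lceil4t_0\ell\rceil$. By contraction, the states in one class are within total variation $T^{-3}$ of an independent sample from $d_b$. By Bernstein's inequality, a binomial with mean $\mu$ deviates by more than $\mu/4+9\ell$ with probability at most $2T^{-3}$. Take a union bound over states and classes, and sum over classes. With probability at least $1-1/T$, the regularity inequality then holds for $N$ and also for the counts $N'$ on $[T_1,2T_1)$.

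2. Regularity gives $\frac34N(x)\le T_1d_b(x)\le2N(x)$ on $F$, and $T_1d_b(x)\le2\ell^4$ off $F$. The bounds on $d_b(F^c)$ and $m_t$ follow. Since $d_b(F)\ge1/2$, we have $\sum_FN\ge T_1/4$. Hence $\mu_0(x)\le2N(x)/\sum_FN\le11d_b(x)$.

3. All replicates together use at most $N(x)/2$ excursions from $x$. On the event of step 1, $N'(x)\ge\frac9{16}N(x)-\ell^3\ge N(x)/2+1$, so these excursions are completed. ∎

Extend the trajectory indefinitely and condition on a regular first half. Its continuation can be generated from independent stacks of excursions, one stack for each $x\in F$, by taking the next entry at each visit. Each $x\in F$ is visited infinitely often. Hence all excursions are conditionally independent, each with the behavior law from its starting state.

Lemmas 2 to 6 are conditional on a regular first half and use this unlimited supply of excursions. By Lemma 1, doing so changes the risk by at most $4/T$.

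Let $(S_t)$ be the chain with kernel $P_e$ and $S_0\sim\mu_0$. Put

$$\mu_t=\mu_0P_e^t,\qquad w=d_e/d_b,\qquad w_t=(\mu_t+d_e)/d_b.$$

**Lemma 2 (Density-ratio tails).** *For all $B\subset\mathcal X$, $t\ge0$ and $z>0$,*

$$(\mu_t+d_e)(B)\le c\,d_b(B)^{\delta/(1+\delta)},\qquad(\mu_t+d_e)(w_t>z)\le cz^{-\delta}.$$

*Proof.* Since $P_e\le LP_b$ entrywise, every law $\nu$ satisfies

$$\nu P_e^j(B)\le d_bP_e^j(B)+\alpha^j\le L^jd_b(B)+\alpha^j.\tag{1}$$

This applies to $d_e$ for every $j$, and to $\mu_t$ for $j\le t$. For $j>t$, use $\mu_t\le11L^jd_b$ instead. Choose the least $j\ge0$ with $(\alpha/L)^j\le d_b(B)$, or let $j\to\infty$ if $d_b(B)=0$. This gives the first claim.

For $B=\{w_t>z\}$ we have $d_b(B)\le(\mu_t+d_e)(B)/z$. Substituting into the first claim and rearranging gives the second. ∎

Put $\bar p=d_e(F^c)$. Lemmas 1 and 2 give

$$\bar p\le\min\big\{5Cn\ell^4/T,\ c(n\ell^4/T)^{\delta/(1+\delta)}\big\}\le k^{-2}.\tag{2}$$

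Let $H_j=\#\{1\le i\le j:S_i\notin F\}$.

**Lemma 3 (Rare visits).** *For every starting state $x$ and every $j\le k$,*

$$\mathbb E_x\alpha^{-H_j}\le ck,\qquad\mathbb E_x[\alpha^{-H_j};H_j\ge1]\le ck\,\mathbb P_x(H_j\ge1).$$

*Proof.* Put $z=(1-\alpha)/\alpha$ and expand $\alpha^{-H_j}=\prod_{i=1}^j(1+z\mathbf 1\{S_i\notin F\})$. Contraction gives $P_e^i(x',F^c)\le\bar p+\alpha^i$ for every $x'$. Summing over the gaps between the selected times,

$$\mathbb E_x\alpha^{-H_j}\le\sum_{a=0}^k\Big(z\sum_{i=1}^k(\bar p+\alpha^i)\Big)^a\le\sum_{a=0}^k(1+z/k)^a\le(k+1)e^z .$$

For the second claim, apply the first after the first visit to $F^c$ at a positive time. ∎

The quantity

$$V_t=\mathbb E\sum_i\bar W_{t,i}W_{t,i}$$

controls both the variance and the weight lost to the cap. Since $\mathbb E\sum_i\bar W_{t,i}\le1$, we have $V_t\le\tau$. The next lemma bounds $V_t$ by a functional of a single target path.

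**Lemma 4 (Lineage bound).** *Let $\chi=\sqrt\alpha$ on $F$ and $\chi=L$ off $F$. Put $\Pi_{u,t}=\prod_{j=u+1}^t\chi(S_j)$ and $y_u=c(k-u+1)^2w_u/T$, with $c$ sufficiently large. Then*

$$V_t\le\sum_{u=0}^t\Xi_{u,t},\qquad\Xi_{u,t}=\mathbb E\min\{\tau,\ y_u(S_u)\Pi_{u,t}\}.$$

*Proof.* 1. Label each particle by its launch time, launch state and index. Realize the moves by independent variables $\xi_{u,i,x}$, each distributed as one behavior step from $x$. Particle $i$ uses $\xi_{u,i,x}$ if it is at $x$ at time $u$.

A *lineage* $\omega$ is a path $(x_0,a_0,\dots,a_{t-1},x_t)$ with $x_0\in F$, together with a choice of one newly launched particle at each $u\le t$ with $x_u\in F$. Let $i_u$ be the particle chosen most recently at time $u$. Let $E_\omega$ be the event that $\xi_{u,i_u,x_u}$ has action $a_u$ and next state $x_{u+1}$ for every $u<t$. Define

$$\mathrm{wt}(\omega)=\mu_0(x_0)\prod_{u<t}\rho(a_u\mid x_u)\prod_{u\le t:\,x_u\in F}\frac1{m_u(x_u)}.$$

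2. By induction on $t$, the weight $\bar W_{t,i}$ is at most the sum of $\mathrm{wt}(\omega)\mathbf 1_{E_\omega}$ over lineages ending in particle $i$. Therefore

$$V_t\le\sum_\omega\mathrm{wt}(\omega)\,\mathbb P(E_\omega)\,z_t,\qquad z_u:=\mathbb E[W_{u,i_u}\mid E_\omega]\le\tau .$$

Summing $\mathrm{wt}(\omega)\mathbb P(E_\omega)$ over actions and particle choices gives the probability that $(S_0,\dots,S_t)=(x_0,\dots,x_t)$. It remains to bound $z_t$ in terms of this state path.

3. Let $\nu_u(x)$ be the mean, given $E_\omega$, of the total pre-cap weight at $x$ at time $u$. The conditioning affects one variable at each time and preserves independence. Every other particle moves its weight according to $P_e$ on average, and the cap only removes weight. Thus

$$\nu_0=\mu_0,\qquad\nu_{u+1}\le\nu_uP_e+Lz_u\mathbf 1_{\{x_{u+1}\}} .$$

Iterate this, using $P_e^j(x',x)\le d_e(x)+\alpha^j$ and $Lk\tau\le1$. For $x_u\in F$, Lemma 1 then gives

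$$z_u\le\frac{\nu_u(x_u)}{m_u(x_u)}\le\frac{y_u(x_u)}2+\frac L\ell\sum_{j<u}\alpha^{u-1-j}z_j .\tag{3}$$

For $x_u\notin F$ the particle is unchanged, so $z_u\le Lz_{u-1}$.

4. Put $z_u^*=\max_{j\le u}\alpha^{(u-j)/2}z_j$ and $z^*_{-1}=0$. The last term of (3) is at most

$$\frac{L\,z^*_{u-1}}{\ell(1-\sqrt\alpha)}\le\frac{\sqrt\alpha}{2}z^*_{u-1}.$$

In both cases, therefore, $z_u^*\le\max\{y_u(x_u),\chi(x_u)z_{u-1}^*\}$. Iterating gives

$$z_t\le\max_{u\le t}\ y_u(x_u)\prod_{j=u+1}^t\chi(x_j).$$

Combine this with $z_t\le\tau$, and bound the maximum by the sum. ∎

**Lemma 5 (Weight moments).** *Put*

$$\bar V=\sum_{t=0}^k\alpha^{k-t}V_t,\qquad\bar w=\mathbb E_{d_e}w(S_0),\qquad\Lambda=\mathbb E_{d_e}[w(S_0)^\eta;H_k\ge1],$$

*where $\mathbb E_{d_e}$ refers to the stationary target chain. Then*

$$\max_tV_t+\bar V\le c\ell^5\tau^{1-\eta}T^{-\eta},\tag{4}$$

$$\bar V\le c\bar w/T+c\ell^4\tau^{1-\eta}T^{-\eta}\Lambda.\tag{5}$$

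*Proof.* 1. We have $\min\{\tau,s\}\le\tau^{1-\eta}s^\eta$ and $\Pi_{u,t}^\eta\le\alpha^{-(H_t-H_u)}$. By Lemma 2, $w_u(S_u)>T^{1/\delta}$ has probability at most $c/T$. On the complementary event, the expectation of $w_u(S_u)^\eta$ is at most $c\ell$. Lemma 3 and the Markov property now give $\Xi_{u,t}\le c\ell^4\tau^{1-\eta}T^{-\eta}$. Summing over $u$ proves (4).

2. Suppose $t-u\ge k/4$. Put $\eta'=\delta/(1+\delta)$, so that $(L/\alpha)^{\eta'}=1/\alpha$. Then

$$\Pi_{u,t}^{\eta'}\le\alpha^{\eta'(t-u)/2}\,\alpha^{-(H_t-H_u)}.$$

Also $\min\{\tau,s\}\le s^{\eta'}$, and $\mathbb E\,y_u(S_u)^{\eta'}\le c$ by Lemma 2. Lemma 3 and the choice of $k$ give $\Xi_{u,t}\le ck\alpha^{\eta'k/8}\le T^{-2}$.

3. Suppose $u\ge k/4$, so that $\|\mu_u-d_e\|_{\rm TV}\le T^{-3}$. The set $\{\mu_u>2d_e\}$ then has $d_e$-mass at most $T^{-3}$, and $w_u\le3w$ outside it. At a cost of $2T^{-3}$ we may therefore replace $\mu_u$ by $d_e$ and $w_u$ by $3w$.

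Split the expectation according to whether the path visits $F^c$ during $(u,t]$. If it does not, then $\Pi_{u,t}=\alpha^{(t-u)/2}$. If it does, use the inequalities of step 1 and the second part of Lemma 3. This yields

$$\Xi_{u,t}\le2T^{-3}+c(k-u+1)^2\alpha^{(t-u)/2}\,\bar w/T+c\ell^3\tau^{1-\eta}T^{-\eta}\Lambda .$$

4. If $t\ge k/2$, every $u\le t$ falls under step 2 or step 3. Since $\bar w\ge1$,

$$V_t\le c(k-t+1)^2\bar w/T+c\ell^4\tau^{1-\eta}T^{-\eta}\Lambda.$$

If $t<k/2$, then $\alpha^{k-t}V_t\le T^{-3}$. Summing against $\alpha^{k-t}$ proves (5). ∎

**Lemma 6 (Pooled risk).** *The conditional risk of $\widehat\theta_\tau$ is at most $c(\tau+\bar V/\tau)^2$.*

*Proof.* 1. Put $f_t=P_e^{k-t}g-\theta$, so that $|f_t|\le2\alpha^{k-t}$. Let $X_{t,i}$ and $X'_{t,i}$ be a particle's states before and after its move. Pooling preserves the total weight at each state, so

$$\mathsf N-\theta\mathsf D=\mu_0f_0-\sum_{t,i}(\bar W_{t,i}-W_{t,i})f_t(X_{t,i})+\sum_{t,i}W_{t,i}\{\rho_{t,i}f_{t+1}(X'_{t,i})-f_t(X_{t,i})\}.$$

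At $t=k$, the term $f_{k+1}(X'_{k,i})$ stands for $Y_{k,i}-\theta$.

Given the past, the terms of the last sum at time $t$ are independent and centered. Their variances are at most $c\alpha^{2(k-t)}W_{t,i}^2$. Moreover, $\bar W-W\le\bar WW/\tau$. Hence

$$\mathbb E|\mathsf N-\theta\mathsf D|\le2\alpha^k+2\bar V/\tau+c\bar V^{1/2}\le\epsilon:=c(\tau+\bar V/\tau).$$

2. Apply the same decomposition with $f_t\equiv1$. By (4) and $V_t\le\tau$,

$$\mathbb E|\mathsf D-1|\le c\ell^6(T\tau)^{-\eta}+\{L(k+1)\tau\}^{1/2}\le T^{-\eta/5}.$$

One replicate therefore has error above $z$ with probability at most $2\epsilon/z+2T^{-\eta/5}$.

3. The replicates are independent. If their median has error above $z$, then so do at least $r$ of them. This has probability at most $c\{(\epsilon/z)^r+T^{-1}\}$. Integrate the minimum of this bound and $1$ against $2z\,dz$ on $[0,2]$. Since $r\ge5$ and $\tau^2\ge1/T$, the claim follows. ∎

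The remaining lemmas concern the tagged ladders. Run either model for $T'=2T$ steps, starting from a reset. Write $(J_t,I_t,U_t)$ for the state at a ladder time. Let $\mathcal P$ partition the ladder times according to the value of $(J_t,I_t)$.

The *record* consists of the actions, the rewards, the times spent at each $o_i$, the partition $\mathcal P$, and the products $U_sU_t$ within its blocks. Let $\Delta$ be the total variation distance between the laws of the record under $v=+1$ and $v=-1$.

**Lemma 7 (Membership and reduction).** *Both models satisfy Assumptions 1 to 4 when started from $d_b$. Their values are $v\theta_+$, with the following bounds.*

- *For hidden resets, $d_e\le(1+\varepsilon)d_b$ and $\theta_+\ge(1-\alpha)\varepsilon\alpha^Q$.*
- *For visible resets, $d_e\le(1+\varepsilon)L^hd_b$ and $\theta_+\ge(1-\alpha)\varepsilon p\,\alpha^{h+1+Q}$.*

*If the model has at most $n$ states and its density ratio is at most $C$, then*

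$$R_T(n,C)\ge\theta_+^2(1-2\alpha^T-\Delta).$$

*Proof.* 1. Every transition resets with probability at least $1-\alpha$, which gives contraction. Consider the policy that plays action $1$ with probability $\pi$. Let $D_\pi$ be its stationary mass at depth $0$. The stationary mass of $(j,i,u)$ is

$$D_\pi\alpha^j\,\frac{1+u\varepsilon\pi^j}{2q_j}.$$

With hidden resets, $D_\pi\ge1-\alpha$ does not depend on $\pi$. With visible resets, $d_\pi(o_i)=d_\pi(o_0)(\alpha\pi)^i$ and $D_\pi=\alpha p\,d_\pi(o_h)$. Normalization shows that $1-\alpha\le d_e(o_0)\le d_b(o_0)$. The overlap bounds follow, and $\theta_+=\varepsilon D_1\alpha^Q$.

2. Permute the state names uniformly at random. This preserves the class, the policies and the value. The permuted trajectory is then a randomization of its actions, its rewards and the pattern of equalities among its states. The record determines all three.

The last $T$ of the $T'$ steps are within total variation $\alpha^T$ of a stationary trajectory. The two mixtures are therefore within $2\alpha^T+\Delta$ of each other. Finally, $(a-\theta_+)^2+(a+\theta_+)^2\ge2\theta_+^2$ for every real $a$. Integrate this against the minimum of the two mixture densities. ∎

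A *run* is a maximal interval of times with depths $0,1,2,\dots$. Define a graph on the ladder times, with two kinds of edges.

- A *link* joins $t-1$ and $t$ when $J_t\ge1$ and $A_{t-1}=1$.
- A *tie* joins two times in the same block of $\mathcal P$.

A time is *repeated* if it has a tie, *rooted* if it is connected to a time of depth $0$, and *terminal* if its depth is $Q$.

The sign is constant on each maximal linked interval. Given the depths, actions and tags, the signs of different intervals are independent. They are fair unless the interval starts at depth $0$.

Let $J$ denote the whole sequence of depths and, with visible resets, positions $o_i$. Given $J$, the ladder actions and the tags are all independent. Let $N_j$ be the number of times at depth $j$, and put $\lambda=\sum_jN_j/q_j$.

**Lemma 8 (Path counting).** *Condition on $J$. Suppose $\lambda\le1/2$ and $J_s=j$. Then $s$ is rooted with probability at most $2L^{-j}$.*

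*Moreover, for $a\ge0$, the following event has probability at most $4L^{-j-a}N_j/q_j$: the time $s$ is repeated, it has a path to depth $0$ avoiding $(s,s+a]$, and the actions on $[s,s+a)$ all equal $1$. For $a>0$ this part is asserted in the hidden-reset model.*

*Proof.* Consider potential simple paths from $s$, stopped on first reaching depth $0$. Such a path is determined by the times at which it lands after each tie. Indeed, each tie leaves the current run at the unique time having the depth of the landing time, and the last part of the path descends its run.

The ties of a simple path form a forest. They are therefore all present with probability equal to the product of $1/q_{J_t}$ over the landing times $t$. The path also needs at least $j$ distinct links, each independently present with probability $1/L$. The probabilities of all paths thus sum to at most

$$L^{-j}\sum_{i\ge0}\lambda^i\le2L^{-j}.$$

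Paths that begin with a tie contribute at most $2L^{-j}N_j/q_j$. Any other path does not involve the tag $I_s$, so requiring $s$ to be repeated multiplies its probability by at most $N_j/q_j$. Finally, a path avoiding $(s,s+a]$ uses none of the actions on $[s,s+a)$. These actions contribute the factor $L^{-a}$. ∎

**Lemma 9 (Visible resets).** *Put $\bar N=T'p(\alpha/L)^h$, and suppose $\bar N\ge1$. Let $Q$ be the least integer with $\bar N(\alpha/L)^Q\le1/16$, and let*

$$q_j=\big\lceil16\bar N\alpha^{j/2}/(1-\sqrt\alpha)\big\rceil .$$

*Then $\Delta\le1/4$ in the visible-reset model.*

*Proof.* Condition on $J$, the actions and the tags, and suppose that no terminal time is rooted. Reverse the signs at all unrooted times. This preserves the law of the signs and all products within blocks, and it reverses every terminal reward. The record therefore has the same conditional law under both values of $v$.

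Hence $\Delta$ is at most the probability that some terminal time is rooted. Since $\mathbb EN_j\le\bar N\alpha^j$, we have $\mathbb E\lambda\le1/16$. Markov's inequality and Lemma 8 give

$$\Delta\le\mathbb P(\lambda>1/2)+2L^{-Q}\,\mathbb EN_Q\le1/4 .\qquad∎$$

With hidden resets, the choice of $Q$ below leaves many terminal times rooted. They will be hidden among a much larger set of plausible times.

**Lemma 10 (Hidden resets).** *There is a constant $M_0$ with the following property. For every integer $M\ge M_0$, some hidden-reset model with at most $13M^2T$ states satisfies*

$$\Delta\le3/8,\qquad\alpha^{2Q}\ge c\,T^{-\beta-9t_0/(2M)}.$$

*The constant $c$ and the threshold on $T$ do not depend on $M$.*

*Proof.* Take $q_j=MT'$ for $j\le M$, and $q_j=\lceil M^3T'/j^2\rceil$ for $j>M$. The depth $Q$ is chosen in step 6. It will satisfy $Q\le c\ell$ and $T'\alpha^Q\ge1$. The number of states is then at most $2(Q+1)+6M^2T'\le13M^2T$. Include the next depth $J_{T'}$ in $J$, and note that $J$ is independent of the actions.

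1. **Exposed times.** Let $\mathcal K$ be the set of terminal times that are rooted and not repeated. Call a time an *anchor* if it is repeated, or if it is terminal and not in $\mathcal K$. Let $\mathcal D$ be the union of the intervals $[t-J_t,t]$ over all anchors $t$, and put

$$\mathcal G=(A,\mathcal P,\mathcal D,J|_{\mathcal D}).$$

The terminal times outside $\mathcal D$ are exactly those in $\mathcal K$. The part of any run outside $\mathcal D$ is a final piece with no ties. Hence a simple path from $\mathcal D$ to depth $0$ stays in $\mathcal D$. So $\mathcal G$ determines which times of $\mathcal D$ are rooted.

For $t\notin\mathcal D$ with $Q\le t<T'$, let $s(t)$ be the last time of $\mathcal D$ in $[t-Q,t)$. If there is none, let $s(t)=t-Q$. Call $t$ a *candidate* if all actions on $[s(t),t)$ equal $1$ and one of the following holds:

- $s(t)\notin\mathcal D$;
- $s(t)\in\mathcal D$ is rooted and has depth $Q-(t-s(t))$.

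In the second case $s(t)$ is a nonterminal anchor, so it is repeated. The set $\mathcal C$ of candidates is determined by $\mathcal G$. It contains $\mathcal K$, because a path from $t\in\mathcal K$ to depth $0$ must first descend to $s(t)$.

2. **Reduction to the candidates.** For every time $t$, draw a sign $\sigma_t$ of mean $\varepsilon$, used as $U_t$ if $J_t=0$. Also draw a fair sign $\phi_t$, used as $Y_t$ if $t$ is not terminal. Let $\mathcal E$ consist of:

- all the $\sigma_t$;
- the $\phi_t$ for $t\notin\mathcal C$;
- $U_t$ at rooted times of $\mathcal D$;
- $vU_t$ at unrooted times of $\mathcal D$.

Unrooted linked intervals have independent fair signs. The law of $\mathcal E$ given $(J,A,\mathcal P)$ therefore depends only on $\mathcal G$, and not on $v$.

For $t\in\mathcal C$, put $Z_t=Y_tU_{s(t)}$ if $s(t)\in\mathcal D$, and $Z_t=Y_t\sigma_{t-Q}$ otherwise. Given $(\mathcal G,\mathcal E)$, the set $\mathcal K$ has the same law as it has given $\mathcal G$. The vector $Z$ equals $v$ on $\mathcal K$ and consists of independent fair signs elsewhere.

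Suppose $\mathcal D$ contains no rooted terminal time. Then the record is a function of $(\mathcal G,\mathcal E,Z)$ that does not involve $v$.

3. **Posterior bound.** Put $\Gamma=(1-\alpha)^{-2}e^{4Q/M}$. We claim that for every $B\subset\mathcal C$,

$$\mathbb P(B\subset\mathcal K\mid\mathcal G)\le\prod_{t\in B}\Gamma\alpha^{t-s(t)}.\tag{6}$$

Take a depth sequence $J$ that is consistent with $\mathcal G$ and has $B\subset\mathcal K$. The windows $(s(t),t]$, for $t\in B$, lie in distinct runs and avoid $\mathcal D$. On each window the depths are forced, and $J_{t+1}=0$.

Replace the depths in each window by any admissible sequence that starts at $0$ and stays at depths at most $M$. The window then contains no terminal time. It was a dead end of the graph and is now disconnected from the rest. Rootedness outside the windows is unchanged, so the anchors and $\mathcal G$ are unchanged. Different sequences $J$ give disjoint sets of replacements.

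Compare the prior weights of the transitions from time $s(t)$ to time $t+1$. The original weight is $\alpha^{t-s(t)}$. The replacements have total weight at least $(1-\alpha)^2(1-\alpha^M)^Q$, since they need two resets and contain at most $Q$ runs.

Next compare the likelihoods of the partition. If $\mathcal P$ has $k_j$ blocks at depth $j$, then

$$\mathbb P(\mathcal P\mid J)=\prod_j\frac{q_j(q_j-1)\cdots(q_j-k_j+1)}{q_j^{N_j}}.$$

Moving one singleton block to a depth $j\le M$ multiplies this by at least $1-T'/q_j=1-1/M$. Each window moves at most $Q$ singletons. For large $M_0$, both $1-\alpha^M$ and $1-1/M$ are at least $e^{-2/M}$.

The replacements of $J$ thus have total posterior probability at least $\prod_{t\in B}(\Gamma\alpha^{t-s(t)})^{-1}$ times that of $J$. Summing over $J$ proves (6).

4. **Second moment.** Given $(\mathcal G,\mathcal E)$, the likelihood ratio of $Z$ against fair signs is the average of $\prod_{t\in\mathcal K}(1+vZ_t)$ over $\mathcal K$. By (6), its second moment is

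$$\sum_{B\subset\mathcal C}\mathbb P(B\subset\mathcal K\mid\mathcal G)^2\le\exp\Big(\Gamma^2\sum_{t\in\mathcal C}\alpha^{2(t-s(t))}\Big).$$

Define

$$\Psi=\sum_{t\in\mathcal C}\alpha^{2(t-s(t))}+\#\{\text{rooted terminal times in }\mathcal D\}.$$

Use ${\rm TV}\le\frac12\sqrt{\chi^2}$ for each value of $v$, together with $e^x-1\le2x$ on $[0,1]$. Step 2 then gives

$$\Delta\le\mathbb E\min\{1,\Gamma\sqrt{2\Psi}\}\le\mathbb P(\lambda>1/2)+\Gamma\big(2\,\mathbb E[\Psi;\lambda\le1/2]\big)^{1/2}.\tag{7}$$

5. **Counting.** There are at most $T'$ runs, so $N_j$ is stochastically dominated by ${\rm Bin}(T',\alpha^j)$. Hence $\mathbb EN_j\le T'\alpha^j$ and $\mathbb EN_j^2\le2(T'\alpha^j)^2$. Also $T'/q_j\le(1+j^2/M^2)/M$. Thus $\mathbb E\lambda\le c/M$, and $\mathbb P(\lambda>1/2)\le1/8$ for large $M_0$.

Candidates with $s(t)\notin\mathcal D$ contribute at most $T'\alpha^{2Q}L^{-Q}$ to $\mathbb E\Psi$. Every other candidate is determined by the repeated time $s=s(t)$. If $J_s=j$, then $s$ has a path to depth $0$ inside $\mathcal D$, and this path avoids $(s,s+Q-j]$. So the second part of Lemma 8 applies with $a=Q-j$. A rooted terminal time in $\mathcal D$ is repeated, and corresponds to the case $j=Q$. Therefore

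$$\mathbb E[\Psi;\lambda\le1/2]\le T'\alpha^{2Q}L^{-Q}+4L^{-Q}\sum_{j=0}^Q\alpha^{2(Q-j)}\frac{\mathbb EN_j^2}{q_j}\le T'\alpha^{2Q}L^{-Q}\Big(1+8\sum_{j=0}^Q\frac{T'}{q_j}\Big).$$

The last sum is at most $2(Q/M)(1+Q^2/M^2)\le12e^{Q/M}$.

6. **Choice of depth.** Put $D=2/t_0+\zeta$, so that $\alpha^{2Q}L^{-Q}=e^{-DQ}$. By (7) and step 5,

$$\Delta\le\tfrac18+\big(c_1T'e^{-(D-9/M)Q}\big)^{1/2},\qquad c_1=194(1-\alpha)^{-4}.$$

Require $M_0\ge9/\zeta$, so that $D-9/M\ge2/t_0$. Choose

$$Q=\Big\lceil\frac{\log(16c_1T')}{D-9/M}\Big\rceil .$$

Then $\Delta\le3/8$ and $Q\le c\ell$. Also $\alpha^Q\ge cT^{-1/2}$, which verifies $T'\alpha^Q\ge1$. Finally,

$$\frac{2/t_0}{D-9/M}\le\beta+\frac{9t_0}{2M},$$

which gives the stated bound on $\alpha^{2Q}$. ∎

## B Proofs of the main results

*Proof of Theorem 1.* Put $\varepsilon=\min\{C_0-1,1\}$.

**Step 1. Upper bound in (i).** The cap $\tau=\mathfrak r_T(n,C)^{1/2}$ lies in $[T^{-1/2},T^{-\eta/2}]$.

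If $\tau^2=T^{-\gamma}$, then $\tau^{1+\eta}=T^{-\eta}$, and (4) gives $\bar V\le c\ell^5\tau^2$.

Otherwise $\eta=\delta<1$ and $C<\infty$, and

$$\tau^2\ge C^{1-\eta}/T,\qquad\tau^{1+\eta}\ge C^{1+\eta}n/T^{1+\eta}.$$

Integrating the tail bound of Lemma 2 up to $C$ gives $\bar w\le cC^{1-\eta}$. By (2),

$$\Lambda\le C^\eta k\bar p\le c\ell^5C^{1+\eta}n/T.\tag{8}$$

Hence (5) gives $\bar V\le c\ell^9\tau^2$.

In both cases, Lemmas 1 and 6 bound the risk by $c\ell^{18}\,\mathfrak r_T(n,C)$.

**Step 2. First lower bound in (i).** Let $h$ be the largest integer with

$$L^h\le\min\{C/(1+\varepsilon),\ T^{1/(1+\delta)}\}.$$

Then $0\le h\le c\ell$, $T(\alpha/L)^h\ge1$, and $L^h\ge c\min\{C,T^{1/(1+\delta)}\}$.

Use only the states $o_0,\dots,o_h$ of the visible-reset model, with $o_h$ always resetting. Give $o_h$ a reward in $\{\pm1\}$ of mean $vs$, where $s^2=1/\{64T(\alpha/L)^h\}$. The density ratio is at most $L^h$. The two stationary trajectories have Kullback–Leibler divergence at most $4Td_b(o_h)s^2\le1/16$. Their values are $\pm s\,d_e(o_h)$, where $d_e(o_h)\ge(1-\alpha)\alpha^h$.

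Pinsker's inequality and the two-point bound used in Lemma 7 give

$$R_T(n,C)\ge c\,L^{h(1-\delta)}/T.$$

Taking $h=0$ instead gives $R_T(n,C)\ge c/T$ for every $n\ge1$. This settles the case $\delta\ge1$. For $\delta<1$, the display gives

$$R_T(n,C)\ge c\min\{T^{-\gamma},\ C^{1-\delta}/T\}.$$

**Step 3. Second lower bound in (i).** Let $\delta<1$, and keep the value of $h$ from Step 2. In Lemma 9, choose $p\le1$ so that

$$\bar N=\min\big\{(1-\sqrt\alpha)^2n/64,\ T'(\alpha/L)^h\big\}.$$

For $n\ge\kappa\ell$ with $\kappa$ large, we have $\bar N\ge1$. The number of states is at most $h+1+2(Q+1)+n/2\le n$.

Minimality of $Q$ gives $\alpha^Q\ge c\bar N^{-\delta/(1+\delta)}$. Since $p\alpha^h=L^h\bar N/T'$, Lemma 7 gives

$$\theta_+\ge c\,\frac{L^h\bar N^{1/(1+\delta)}}{T}\ge c\min\Big\{T^{-\gamma/2},\ \frac{Cn^{1/(1+\delta)}}T\Big\}.$$

Lemmas 7 and 9 therefore yield

$$R_T(n,C)\ge c\min\{T^{-\gamma},\ C^2n^{2-\gamma}/T^2\}.$$

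Averaging this with the bound of Step 2 proves the lower bound in (i).

**Step 4. Lower bound in (ii).** Put $M=\lfloor\sqrt{n/(13T)}\rfloor$. For large $\kappa$, we have $M\ge M_0$ and $M\ge\sqrt{n/T}/8$. The model of Lemma 10 has at most $n$ states and density ratio at most $C_0$. Lemmas 7 and 10 give

$$R_T(n,C)\ge c\,T^{-\beta-36t_0\sqrt{T/n}}.$$

**Step 5. Upper bound in (ii).** This is the PHIW bound of Hu and Wager [2023], in the form stated by CausalSmith [2026, Lemma 34]. For every finite model with a finite density ratio, and every depth $j\le T/2$, the clipped PHIW estimator has risk at most

$$4\alpha^{2j}+\frac2T\Big\{L^{j+1}\Big(1+\frac4{L-1}\Big)+\frac4{1-\alpha}\Big\}.$$

By (1), $d_e$ vanishes wherever $d_b$ does. Every model in the class therefore has a finite density ratio, even when $C=\infty$. The choice $j=\lfloor\ell/(2/t_0+\zeta)\rfloor$ gives risk at most $cT^{-\beta}$. ∎

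*Proof of Theorem 2.* Constants may now also depend on a fixed finite $C$. Note that $n_\star=T^{(1+\eta)/2}$. The lower bound $c/T$ was proved in Step 2 above. For the upper bound, take $\tau=T^{-1/2}$. By Lemmas 1 and 6, it suffices to show $\bar V\le c/T$.

For finite $C$ we have $\bar w\le C$. Then (5) and (8) give

$$\bar V\le\frac cT\Big(1+\frac{\ell^9n}{n_\star}\Big),$$

which is at most $c/T$ in the stated range.

For $C=\infty$ and $\delta>1$, we have $\eta=1$. Lemma 2 gives $\bar w\le c$ and

$$\Lambda\le\int_0^\infty\min\{k\bar p,\ cz^{-\delta}\}\,dz\le c(k\bar p)^{1-1/\delta}.$$

By (2), this is at most $\ell^{-4}$ when $\kappa$ is large. Hence (5) again gives $\bar V\le c/T$.

Now suppose $n/n_\star\to\infty$. If $\delta<1$, the lower bound in Theorem 1(i) gives

$$T\,R_T(n,C)\ge c\min\{T^{1-\gamma},\ (n/n_\star)^{2-\gamma}\}\to\infty.$$

If $\delta\ge1$, then $n/T\to\infty$. Theorem 1(ii) gives $R_T(n,C)\ge T^{-\beta-o(1)}$, and $\beta<1$. ∎

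*Proof of Corollary 3.* For fixed $C$ and $n\le T$, we have $\mathfrak r_T(n,C)\asymp T^{-1}+n^{2-\gamma}T^{-2}$. Apply Theorem 1(i) for $s<1$ and Theorem 1(ii) for $s>1$. ∎
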